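# Limits of quantum uploading: depolarizing circuit noise is not an input channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum uploading encodes the output of an experiment in an error-correcting code before anything is learned from it. It has been argued that this strategy is optimal, and that it makes a noisy learner equivalent to an ideal learner with depolarized inputs. We show that both claims fail for circuits of two-qubit gates and single-qubit measurements, with noiseless classical control and depolarizing noise of any fixed rate $\lambda\in(0,1)$ after each layer. We construct $n$-qubit states, tuned to $\lambda$, from one copy of which such a circuit can read either of two bits but not their parity. They yield a family of tasks that each take one copy, but that take $\exp(\Omega(n/\log^8 n))$ copies if every copy is uploaded before the task is specified. Moreover, no channel applied to each copy and followed by an ideal computer reproduces the sample complexities of noisy circuits. In the opposite direction, we give a task that takes one uploaded copy and $\exp(\Omega(n/\log^8 n))$ raw copies whenever the injection noise is below a threshold $\lambda_3>\lambda$. As $\lambda\to0$ this threshold is $(4/3+o(1))\lambda$. This is also the least effective noise, measured by conditional entropy, of an uploader built from the same gates.

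## I. Introduction

A fault-tolerant computer cannot protect a state that it has not yet encoded. Cotler, Gong and Kannan [1] captured this obstacle in the class $\mathsf{NBQP}^O_\lambda$, whose machines suffer depolarizing noise of rate $\lambda$ and receive their data from an unprotected oracle $O$. Kannan, Putterman and Cotler [2] then proposed *quantum uploading*: encode each copy by a state-independent gadget, pay a one-time noise $\eta=O(\lambda)$, and continue fault-tolerantly.

Ref. [2] proves that at weak noise uploading improves on certain raw protocols by an exponential factor. This holds for shallow shadows when $\eta<5\lambda/4$ and for third-moment testing when $\eta<19\lambda/12$, although its uploaded protocols still use exponentially many copies. It concludes that immediate encoding is the optimal way to learn. Its Corollary 1 further asserts that, for every state-preparation oracle, some rate $\lambda^*$ satisfies
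$$\mathsf{NBQP}^O_\lambda=\mathsf{BQP}^{\mathcal D_{\lambda^*}(O)},\tag{1}$$
where $\mathcal D_{\lambda^*}(O)$ depolarizes each qubit of each copy. This would reduce learning with noisy circuits to ideal learning from noisy states.

In this work we determine how far these conclusions extend. We give an oracle for which Eq. (1) fails at every $\lambda^*$, and show that no other channel on single copies repairs the reduction. We also show that uploading first can be exponentially worse than adapting the first layer to the task. The speedups, on the other hand, can be strengthened to one copy versus exponentially many, against raw learners with unlimited noiseless memory. In our results, "exponentially" means $\exp(\Omega(n/\log^8n))$.

All of these results come from the first gate that a data qubit meets. No such gate can make every error detectable, essentially because no four-qubit state is maximally entangled across every bipartition [3]. Keeping a qubit therefore costs strictly more entropy than measuring it. We amplify this gap using Wiesner's conjugate coding [4]. Section S1 discusses earlier work.

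## II. The cost of uploading

### A. Noisy machines and raw learners

Let $\mathcal D_\lambda(\rho)=(1-\lambda)\rho+\lambda I/2$. A *$\lambda$-noisy machine* runs in layers, with $\mathcal D_\lambda$ acting on every qubit after each layer. A layer is either an oracle call or a set of disjoint two-qubit unitaries, single-qubit Pauli measurements and resets. Classical processing is noiseless. Polynomial-time machines define $\mathsf{NBQP}^O_\lambda$. For small $\lambda$, our results also hold if only $Z$ measurements are allowed (Remark S1).

Our lower bounds apply to a stronger model.

**Definition 1 (Raw learner).** A raw learner has an unlimited noiseless quantum computer, but newly queried copies must pass through one *raw layer*. In it, each new qubit is paired with another new qubit or with a qubit of the memory, and the pairs are disjoint. Each pair undergoes $\mathcal D_\lambda^{\otimes2}$, then an arbitrary two-qubit instrument with finitely many outcomes, then $\mathcal D_\lambda^{\otimes2}$. The pairing and the instruments may depend on all outcomes obtained before the query. Outcomes are recorded without noise.

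Every $\lambda$-noisy machine is a raw learner, as is every three-copy raw protocol of Ref. [2].

### B. The first gate

Let $\mathcal B_1=\{Z\}$, $\mathcal B_2=\{X,Z\}$ and $\mathcal B_3=\{X,Y,Z\}$. A *test qubit* is the $(-1)^x$ eigenstate $|x_\theta\rangle$ of $\theta$, for a uniform bit $x$ and a uniform $\theta\in\mathcal B_d$. Let $B$ be everything the learner holds after a raw layer. With $h$ the binary entropy, define the effective rate $\lambda_d\in[0,1]$ by
$$h(\lambda_d/2)=\inf H(x|B\theta).$$
The infimum is over all raw layers and all memory states independent of $(x,\theta)$. Immediate measurement gives $\lambda_1=\lambda$.

**Theorem 1 (Cost of the first gate).**

(a) For every $\lambda\in(0,1)$, both $\lambda_2$ and $\lambda_3$ exceed $\lambda$.

(b) As $\lambda\to0$, $\lambda_2/\lambda\to5/4$ and $\lambda_3/\lambda\to4/3$.

(c) For $k$ independent test qubits and any independent memory, every raw layer leaves $H(x|B\theta)\ge k\,h(\lambda_d/2)$. In particular, no $\lambda$-noisy uploader acts as $\mathcal D_\eta^{\otimes k}$ with $\eta<\lambda_3$.

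(d) Below the fault-tolerance threshold, some $\lambda$-noisy uploader flags each qubit with probability $O(\lambda)$ and acts on unflagged qubits as $\mathcal D_{4\lambda/3}$, up to $O(\lambda^2)$.

Thus $4/3$ is the optimal constant, in this entropic sense, for the input noise of uploading. Block codes, teleportation and adaptivity cannot lower it.

## III. Separations for noisy experiments

Fix $\lambda\in(0,1)$. Implied constants may depend on the noise rates, and $n$ ranges over an infinite sequence. A *task* is to distinguish two known $n$-qubit states with success probability $2/3$. All of our states are efficiently preparable mixtures of products of Pauli eigenstates.

### A. Uploading first is not optimal

An ideal computer that can reliably read either of two bits can read both, because a reliable measurement can be made gentle. Fault tolerance does not give noisy machines this ability.

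**Theorem 2 (Either bit, but not their parity).** There are four $n$-qubit states, indexed by bits $b_X,b_Z$, with the following properties. From one copy, a polynomial-time $\lambda$-noisy machine recovers its choice of $b_X$ or $b_Z$ with probability $1-o(1)$. If the bits are uniform, no raw learner given one copy guesses $b_X\oplus b_Z$ with probability above $\frac12+\exp(-\Omega(n/\log^8n))$.

The choice must be made in the first layer, so a gadget that does not know the task cannot make it.

**Theorem 3 (Penalty for uploading first).** There is a family of tasks, each solved from one copy by a polynomial-time $\lambda$-noisy machine that is told the task in advance. Suppose that a raw learner queries one copy at a time, and is told the task only after its last raw layer. To succeed with probability $2/3$ on a uniformly random task of the family, it needs $\exp(\Omega(n/\log^8n))$ copies.

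### B. No input channel describes a noisy machine

For a channel $\mathcal N$, an *$\mathcal N$-learner* is an ideal computer that receives $\mathcal N(\rho)$ in place of each copy of $\rho$.

**Theorem 4 (Failure of the oracle reduction).**

(a) There is one state-preparation oracle $O$ such that $\mathsf{NBQP}^O_\lambda\ne\mathsf{BQP}^{\mathcal D_\eta(O)}$ for every $\eta\in[0,1]$.

(b) For every channel $\mathcal N$ on $n$ qubits, there is a task on which the sample complexities of $\mathcal N$-learners and $\lambda$-noisy machines differ by a factor $\exp(\Omega(n/\log^8n))$. The implied constant does not depend on $\mathcal N$.

(c) For every polynomial-time uniform family of channels $\mathcal N$, there is a state-preparation oracle $O$ such that $\mathsf{NBQP}^O_\lambda\neq\mathsf{BQP}^{\mathcal N(O)}$ as classes of promise problems.

The proof of Eq. (1) in Ref. [2] replaces an arbitrary noisy machine by one that uploads first. That replacement can destroy information that the original machine would have kept. Our counterexample does not affect the uploading theorem or the quantitative speedups of Ref. [2].

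### C. A speedup from exponentially many copies to one

Let $N_{\rm raw}$ be the sample complexity of raw learners, and $N_{\rm inj}$ that of $\mathcal D_\eta^{\otimes n}$-learners.

**Theorem 5 (One-copy uploading speedup).** For every $\eta<\lambda_3$ there is a task with $N_{\rm inj}=1$ and $N_{\rm raw}\ge\exp(\Omega(n/\log^8n))$. The uploaded learner runs in polynomial time.

At weak noise this window is narrower than the $19/12$ window of Ref. [2]. In exchange, the uploaded learner is efficient, and the raw learner may keep quantum memory and use entangled ancillas in its first layer. As in Ref. [2], $\eta$ is a free parameter. By Theorem 1(c), reaching it requires better gates than the raw learner has.

## IV. Discussion

Uploading still places a below-threshold noisy machine between two ideal machines whose input noise rates differ by a constant factor. We have shown that this factor cannot be removed. Within it, a noisy machine must decide which observable to protect, and no fixed channel can make that decision for every task.

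Our examples are engineered for the given noise rate, and we do not claim comparable penalties for natural tasks. We also do not determine the largest $\eta/\lambda$ at which some task has a one-copy speedup over all raw learners. As $\lambda\to0$ it lies between $4/3$ and $2$, because an idle raw layer implements $\mathcal D_{2\lambda-\lambda^2}$.

# Supplemental Material

## S1. Related Work

**Fault tolerance with quantum inputs.** Injection with input noise $O(\lambda)$ is established in several settings [2, 5, 6], recently with constant overhead [7]. These are achievability results, and Theorem 1 supplies a converse with a sharp constant. Ref. [8] proves a different converse, which limits the depth of noisy encoders that have no resets.

**Noise-aware learning.** Ref. [1] separates noisy machines from ideal machines with noiseless queries. In Theorem 5 the ideal machine may receive noisier data than the noisy machine, and Theorem 4 also separates in the reverse direction. Ref. [9] hides linear codes in unknown Pauli bases to separate single-copy from two-copy measurements, with both learners receiving the same noisy state.

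**Conjugate coding and one-time memories.** Storing two messages in conjugate bases is Wiesner's idea [4]. It cannot give a one-time memory against ideal computers [10]. Y.-K. Liu [11] combined it with near-capacity codes against adversaries who cannot entangle qubits. The noisy-storage model [12] announces the bases after a delay, and Q. Liu [13] hides them in a time-lock puzzle against depth-bounded adversaries. Our cells follow this pattern, with secret sharing enforcing a delay of one layer.

The closest result to Theorem 2 is due to Stambler [14], who observed that security can coexist with fault tolerance when the input is unprotected. That construction assumes a nonadaptive, geometrically local, constant-depth adversary, and decodes in exponential time. A later construction uses a classically accessible random oracle [15]. Our adversary is unrestricted after one noisy layer. However, we prove only that a parity is hidden, and do not claim simulation-based security.

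## S2. Preliminaries

Logarithms are base two. We write $p=\lambda/4$ for the probability of each of the errors $X,Y,Z$. A state-preparation oracle is a sequence of states, queried by a classical index written in unary.

Besides data processing, the chain rule and Fano's inequality, we use the following facts.

- **(F1)** For $\sigma\succ0$, monotonicity of the Rényi divergences gives $D(\rho\|\sigma)\le\log\operatorname{tr}(\rho^2\sigma^{-1})=\log(1+\operatorname{tr}[(\rho-\sigma)^2\sigma^{-1}])$.
- **(F2)** If a channel preserves the finite relative entropy of two states, then some channel reverses it on both states [16].
- **(F3)** The diamond norm is multiplicative under tensor products. For a Hermiticity-preserving map it is attained on a state of the input and a reference [17].
- **(F4)** Below a constant threshold, a $\lambda$-noisy machine can simulate any ideal circuit on physical input qubits to any desired accuracy, up to independent input channels $(1-q_i)\mathrm{Id}+q_i\mathcal R_i$ with $q_i=O(\lambda)$. This is the theorem on arbitrary physical inputs in Ref. [2]. We use it only for Theorem 1(d).

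Finally, for a random index $s$, states $\varrho_s$ and Hermitian operators $M_s$, Cauchy–Schwarz gives
$$\mathbb E_s\operatorname{tr}(\varrho_sM_s^2)\ge\big(\mathbb E_s\operatorname{tr}(\varrho_sM_s)\big)^2.\tag{S1}$$

## S3. The Cost of the First Gate

### A. Undetectable errors

Let $A$ be a data qubit, $P$ its partner and $M$ a third qubit. Fix a unit vector $|\tau\rangle_{PM}$ and an operator $K$ on $AP$. For a triple of Paulis $E=(E_0,E_1,E_2)$, define $V_E:A\to APM$ by
$$V_E|\psi\rangle=(E_1\otimes E_2)_{AP}\,K\,(E_0)_P\,|\psi\rangle_A|\tau\rangle_{PM}.$$
Write $V=V_{(I,I,I)}$, and let $|E|$ count the nonidentity entries of $E$. For $Q\in\{X,Y,Z\}$ put $c_{E,Q}=\frac12\operatorname{tr}(QV^\dagger V_E)$.

**Lemma S1.** If $V$ is an isometry, then $\sum_{|E|=1}\sum_Q|c_{E,Q}|^2\ge1$.

*Proof.* Apply $V$ to half of a Bell pair, obtaining a pure state $\Psi$ on four qubits $RAPM$. For $j\in\{A,P,M\}$ set
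$$T_j=\sum_{Q,Q'}\langle Q_RQ'_j\rangle_\Psi^2,\qquad \mu_j=\sum_{Q'}\langle Q'_j\rangle_\Psi^2,$$
with sums over $\{X,Y,Z\}$. Since $R$ is maximally mixed,
$$\operatorname{tr}\Psi_R^2=\tfrac12,\qquad \operatorname{tr}\Psi_j^2=\tfrac12(1+\mu_j),\qquad\operatorname{tr}\Psi_{Rj}^2=\tfrac14(1+\mu_j+T_j).$$
On two copies of $\Psi$, the product of $I-\mathsf{SWAP}$ over the four qubits is positive semidefinite. This gives Rains's shadow inequality [18], $\sum_J(-1)^{|J|}\operatorname{tr}\Psi_J^2\ge0$, where $J$ ranges over all subsets of the qubits. Complementary marginals have equal purity, so substitution yields
$$T_A+T_P+T_M\ge1+\mu_A+\mu_P+\mu_M\ge1.$$

For every operator $L$ on $APM$ we have $\frac12\operatorname{tr}(QV^\dagger LV)=\langle Q^{\mathsf T}_R\otimes L\rangle_\Psi$. Hence the six errors after $K$ contribute exactly $T_A+T_P$. It remains to show that the three errors before $K$ contribute at least $T_M$.

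If $\tau$ is a product state, then $T_M=0$. Otherwise write $\tau=\alpha_0|00\rangle+\alpha_1|11\rangle$ in Schmidt bases, and let $z=\alpha_1/\alpha_0>0$. In any orthonormal basis, a linear functional $f$ satisfies
$$\sum_{Q'}|f(Q')|^2=|f(Z)|^2+2\big|f(|0\rangle\langle1|)\big|^2+2\big|f(|1\rangle\langle0|)\big|^2.$$
On $\tau$, the operators $Z$, $|0\rangle\langle1|$, $|1\rangle\langle0|$ on $P$ act as $Z$, $z|1\rangle\langle0|$, $z^{-1}|0\rangle\langle1|$ on $M$, respectively. Operators on $M$ commute with $K$. For $f(L)=\langle Q_R^{\mathsf T}\otimes L_M\rangle_\Psi$, the two off-diagonal terms are equal by Hermiticity. Passing from errors on $M$ to errors on $P$ therefore multiplies their sum by $(z^2+z^{-2})/2\ge1$, and leaves the $Z$ term unchanged. ∎

### B. Lower bounds on the effective rate

Let $d\in\{2,3\}$. By data processing, we may assume that the memory is one qubit $M$ purifying $P$, and that each outcome $y$ has a single Kraus operator $K_y\neq0$.

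Put $\omega_x=\mathcal D_\lambda(|x_\theta\rangle\langle x_\theta|)$ and $t=p/(1-3p)$. Given $\theta$ and an outcome with Kraus operator $K$, the joint state of $x$ and $B=APM$ is
$$\rho\;\propto\;\sum_Et^{|E|}\;\frac12\sum_x|x\rangle\langle x|\otimes V_E\,\omega_xV_E^\dagger.\tag{S2}$$
Let $F_\lambda(K,\tau)$ be the average of $H(x|B)_\rho$ over $\theta$. Since $\omega_0+\omega_1=I$, the outcome is independent of $\theta$. The entropy that defines $\lambda_d$ is therefore $\sum_y\Pr[y]F_\lambda(K_y,\tau)$.

The input noise replaces $x$ by $x'=x\oplus\xi$, where $\xi$ is Bernoulli$(\lambda/2)$ and independent of $x'$. Everything that follows, including postselection, depends on $x$ only through $x'$. Hence
$$H(x|B)_\rho\ge H(x|x')=h(\lambda/2).\tag{S3}$$
The same bound holds for the normalized error-free term of Eq. (S2).

Next we reduce to a compact set. Let $v(K,\tau)=\frac12\operatorname{tr}V^\dagger V$ and $v_y=v(K_y,\tau)$. Then $\sum_yv_y=1$, $\sum_y\|K_y\|_2^2=4$ and $\Pr[y]\ge(1-3p)^3v_y$. For $\epsilon\in(0,1)$, the outcomes with $v_y<\epsilon\|K_y\|_2^2/4$ have total $v$-weight at most $\epsilon$. Every other outcome can be rescaled, without changing $F_\lambda$, into the compact set
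$$\mathcal K_\epsilon=\{(K,\tau):\ v=1,\ \|K\|_2^2\le4/\epsilon\}.$$
The function $F_\lambda$ is continuous on this set, so
$$h(\lambda_d/2)-h(\lambda/2)\ge(1-3p)^3(1-\epsilon)\min_{\mathcal K_\epsilon}\big[F_\lambda-h(\lambda/2)\big].\tag{S4}$$

*Proof of Theorem 1(a).* Suppose that the minimum in Eq. (S4) is zero. At a minimizer, Eq. (S3) is an equality for every $\theta$. Let
$$\varrho_{x'}=\sum_Et^{|E|}V_E|x'_\theta\rangle\langle x'_\theta|V_E^\dagger.$$
We claim that $\varrho_0\perp\varrho_1$, which is trivial if either vanishes.

Otherwise consider the channel $x'\mapsto\varrho_{x'}/\operatorname{tr}\varrho_{x'}$. Because $I(x:B)=I(x:x')$, it preserves the relative entropy between the law of $x'$ given $x=0$ and the marginal law of $x'$. These laws are distinct and have full support, since $0<\lambda<1$. By (F2) one channel recovers both. By linearity it recovers both point masses, which proves the claim.

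It follows that every $V_E^\dagger V_{E'}$ is diagonal in both the $X$ and $Z$ bases, and so is a multiple of $I$. Then $V$ is an isometry and all $c_{E,Q}$ vanish, contradicting Lemma S1. ∎

*Proof of the lower bounds in Theorem 1(b).* Fix $\epsilon$. We show that
$$\liminf_{\lambda\to0}\ \min_{\mathcal K_\epsilon}\frac{F_\lambda-h(\lambda/2)}{p\log(1/p)}\ge\frac{d-1}d.\tag{S5}$$
Take a sequence $\lambda\to0$ that attains the limit inferior and along which the minimizers converge. We may assume the ratio is bounded, so $F_\lambda\to0$. By continuity, the limiting $V$ maps $|0_\theta\rangle$ and $|1_\theta\rangle$ to orthogonal vectors for $\theta=X$ and $\theta=Z$. Since $v=1$, it is an isometry.

Fix $\theta$, and write Eq. (S2) as $\rho=(\rho_0+p\nu)/(1+p\operatorname{tr}\nu)$. Here $\rho_0$ is the error-free term, and $\nu\succeq0$ is bounded. Let $\Pi$ project onto the range of $V$. The state $\rho_0$ has support $I\otimes\Pi$, with two eigenvalues $\frac12+o(1)$ and two eigenvalues $(1+o(1))p$. Let $S$ project onto the latter two. In terms of the limiting operators, and with $\bar x=1-x$,
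$$S\to\sum_x|x\rangle\langle x|\otimes V|\bar x_\theta\rangle\langle\bar x_\theta|V^\dagger,\qquad
\nu\to\frac12\sum_x|x\rangle\langle x|\otimes\sum_{|E|=1}V_E|x_\theta\rangle\langle x_\theta|V_E^\dagger.$$
Consequently $\operatorname{tr}(\nu S)\to\sum_{|E|=1}\sum_{Q\ne\theta}|c_{E,Q}|^2$.

Define a state $\sigma$ and an operator $L$ by
$$\sigma=(1-p)\rho_0+\tfrac p{12}\,I\otimes(I-\Pi),\qquad L=-\log\sigma+I\otimes\log\sigma_B.$$
Then
$$H(x|B)_\rho=\operatorname{tr}(\rho L)-D(\rho\|\sigma)+D(\rho_B\|\sigma_B).$$
We have $\|\rho-\sigma\|=O(p)$ and eventually $\sigma\succeq pI/12$. So $D(\rho\|\sigma)=O(p)$ by (F1).

On $I\otimes(I-\Pi)$, the operator $L$ is the identity. On $I\otimes\Pi$, it equals $-\log\rho_0+I\otimes\log(VV^\dagger/2)$. Thus $\operatorname{tr}(\rho_0L)=H(x|B)_{\rho_0}\ge h(\lambda/2)$, and eventually $L\succeq\log(1/p)S-2I$. Combining these estimates,
$$H(x|B)_\rho\ge h(\lambda/2)+p\log(1/p)\operatorname{tr}(\nu S)-O(p).$$
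Each $Q$ differs from at least $d-1$ of the $d$ bases. Averaging over $\theta$ and applying Lemma S1 proves Eq. (S5).

For each constant $c>0$ we have $h(c\lambda/2)=(2c+o(1))\,p\log(1/p)$. Letting $\epsilon\to0$ in Eq. (S4) now gives $\liminf\lambda_d/\lambda\ge1+(d-1)/(2d)$. This equals $5/4$ for $d=2$ and $4/3$ for $d=3$. ∎

*Proof of Theorem 1(c).* The chain rule and data processing give $H(x|B\theta)\ge\sum_iH(x_i|B\,\theta\,x_{-i})$. In the $i$th term, the other qubits together with $(x_{-i},\theta_{-i})$ form a memory independent of $(x_i,\theta_i)$. The operations on all other pairs can be postponed and treated as postprocessing. So each term is at least $h(\lambda_d/2)$. An uploader acting as $\mathcal D_\eta^{\otimes k}$ would give $H(x|B\theta)\le k\,h(\eta/2)$, which forces $\eta\ge\lambda_3$. ∎

### C. A matching uploader

*Proof of the upper bounds in Theorem 1(b), and of Theorem 1(d).* Prepare a Bell pair $P_1M_1$ and apply a CNOT from $A$ to $P_1$. This is a raw layer. Afterwards undo the CNOT noiselessly, measure $P_1M_1$ in the Bell basis, and raise a flag if the pair has changed.

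A flag has probability $O(\lambda)$. The only single faults that affect $A$ without raising a flag are the three input errors on $A$, and $Z_A$ after the gate. Up to $O(\lambda^2)$, an unflagged bit is therefore flipped with probability $2p$ in the $Z$ basis and $3p$ in the other two. The averages over $\mathcal B_2$ and $\mathcal B_3$ are $\frac54\cdot2p$ and $\frac43\cdot2p$. Flagged events contribute only $O(\lambda)$ to the entropy, which completes part (b).

For part (d), prepare a second Bell pair $P_2M_2$ and apply a CNOT from $P_2$ to $A$ in the next layer. Upload all five qubits using (F4). Then fault-tolerantly undo both gates and check both pairs. Pulled back through the two gates, errors transform as
$$X_A\mapsto X_AX_{P_1},\quad Z_A\mapsto Z_AZ_{P_2},\quad Z_{P_1}\mapsto Z_AZ_{P_1},\quad X_{P_2}\mapsto X_AX_{P_1}X_{P_2},$$
while the other single-qubit $X$ and $Z$ errors are unchanged. So every nonidentity single-qubit Pauli after the second gate raises a flag. By linearity, an arbitrary single-qubit fault during uploading either raises a flag or acts trivially. The same is true of a fault in preparing the Bell pairs.

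The unflagged errors $X,Y,Z$ thus have probabilities $p,p,2p$, up to $O(\lambda^2)$. Absorb a random cyclic permutation of the Pauli axes of $A$ into the first gate, and undo it at the end. Each error then has probability $4p/3$, which is the channel $\mathcal D_{4\lambda/3}$. ∎

## S4. From Entropy to Sample Complexity

### A. One cell

Fix $d\in\{1,2,3\}$, a rational rate $r\in(0,1)$ and a length $k$. A *cell* stores a string $s=(s_Q)_{Q\in\mathcal B_d}$ of $d$ bits.

Sample $x,g\in\mathbb F_2^k$, $\theta\in\mathcal B_d^k$ and a binary $\lceil rk/d\rceil\times k$ matrix $G$, all uniformly and independently. Let $x^Q$ agree with $x$ where $\theta_i=Q$ and vanish elsewhere. The cell has $k$ *data qubits* in the states $|(x_i)_{\theta_i}\rangle$, and a classical *label*
$$\ell=\Big(\theta,\ G,\ g,\ \big(Gx^Q,\ g\cdot x^Q+s_Q\big)_{Q\in\mathcal B_d}\Big).$$
Each bit of $\ell$ is split into $k+1$ shares, uniformly random subject to summing to that bit. Each share is written on $k$ qubits in the $Z$ basis. Let $\sigma_s$ be the resulting mixed state, which has $\kappa=\Theta(k^4)$ qubits.

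**Lemma S2 (Reading).** Suppose the cell suffers $\mathcal D_\eta^{\otimes\kappa}$ with $h(\eta/2)<r$. For any chosen $Q$, one layer of Pauli measurements and $2^{O(k)}$ classical steps recover $s_Q$ with probability $1-e^{-\Omega(k)}$. An ideal computer recovers all of $s$ with the same guarantees.

*Proof.* Measure the data in basis $Q$ and the label in basis $Z$. Majority votes recover $\ell$ except with probability $e^{-\Omega(k)}$. Let $I_Q=\{i:\theta_i=Q\}$. Among strings supported on $I_Q$ with hash $Gx^Q$, choose one nearest to the measured string on $I_Q$.

Pick $\delta\in(\eta/2,1/2)$ and $\zeta>0$ with $(1+\zeta)h(\delta)<r$. Except with probability $e^{-\Omega(k)}$, we have $|I_Q|\le(1+\zeta)k/d$, and at most a fraction $\delta$ of these positions are flipped. There are then at most $2^{(1+\zeta)h(\delta)k/d}$ strings at least as near as $x^Q$. Each wrong one has the right hash with probability at most $2^{-rk/d}$. So we find $x^Q$, and hence $s_Q$, with probability $1-e^{-\Omega(k)}$.

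An ideal computer reads $\ell$ first, measures qubit $i$ in basis $\theta_i$, and decodes every $x^Q$ in the same way. ∎

For $c\in\mathbb F_2^d$ let $\Delta_c=\mathbb E_s(-1)^{c\cdot s}\sigma_s$, and let $\mathbf 1$ be the all-ones vector.

**Lemma S3 (Hiding).** If $r<h(\lambda_d/2)$, there is $\beta<1$ such that, for all large $k$, every raw layer $\Lambda$ and every memory state $\tau$ satisfy $\|\Lambda(\Delta_{\mathbf 1}\otimes\tau)\|_1\le\beta$. If $r<h(\eta/2)$, the analogous bound holds for $\|\mathcal D_\eta^{\otimes\kappa}(\Delta_{\mathbf 1})\|_1$.

*Proof.* The norm equals the best correlation $\beta_0$ of a $\pm1$-valued guess with $(-1)^{\mathbf 1\cdot s}$, for uniform $s$.

At most $k$ label qubits are paired with data qubits. They carry at most $k$ shares of any label bit, so these shares are uniform and independent of $(x,\ell)$. Count them as memory, and let $B$ be the learner's state after the operations on pairs that contain a data qubit. The other shares can be sampled from these shares and $\ell$, and the other pairs can be processed afterwards. We may therefore give the learner $(B,\ell)$.

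The masked bits $g\cdot x^Q+s_Q$ are uniform and independent of $(x,\theta,G,g,B)$. Guessing $\mathbf 1\cdot s$ thus amounts to guessing $g\cdot x$ from $g$ and $C=(B,\theta,G,(Gx^Q)_Q)$. Note that $g$ is independent of $(x,C)$. The hashes have at most $rk+3$ bits in total, so Theorem 1(c) gives
$$H(x|C)\ge\gamma k-3,\qquad\gamma=h(\lambda_d/2)-r>0.$$

We now use the inner-product argument of Ref. [19]. Let $O_g$ be optimal $\pm1$-valued observables on $C$, and put $M_x=\mathbb E_g(-1)^{g\cdot x}O_g$. Parseval's identity gives $\sum_xM_x^2=I$. By Eq. (S1), the measurement $\{M_x^2\}$ finds $x$ with probability at least $\beta_0^2$. Fano's inequality gives $H(x|C)\le1+(1-\beta_0^2)k$. Hence $\beta_0^2\le1-\gamma+4/k$.

For the second claim, take $B$ to be the depolarized data qubits, for which $H(x|B\theta)=k\,h(\eta/2)$. ∎

### B. Many cells

Take $m$ cells with $k=\lceil c_0\log m\rceil$. Choose the integer $c_0$ so that the failure probability in Lemma S2 is at most $m^{-2}$ for large $m$. All cells can then be read in polynomial time with total error at most $1/m$. There are $n=m\kappa$ qubits, and $m/\kappa=\Theta(n/\log^8n)$.

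For $s,w\in(\mathbb F_2^d)^m$ write $\sigma_s=\bigotimes_j\sigma_{s_j}$ and $\Delta_w=\bigotimes_j\Delta_{w_j}$. For $w\ne0$, the task $\mathsf T_w$ is to distinguish
$$\rho_{w,b}=\Delta_0+(-1)^b\Delta_w,\qquad b\in\{0,1\}.$$
This state is the average of $\sigma_s$ over all $s$ with $w\cdot s=b$. Let $|w|_*$ count the indices $j$ with $w_j=\mathbf 1$.

**Lemma S4 (Amplification).** If $r<h(\lambda_d/2)$, then for large $m$ every raw layer $\Lambda$ and memory state $\tau$ satisfy
$$\|\Lambda(\Delta_w\otimes\tau)\|_1\le\beta^{|w|_*/(\kappa+1)}.$$
For a raw learner using $N$ copies, changing $b$ changes the output distribution by at most $N$ times this bound in total variation. If $r<h(\eta/2)$, the analogous bound holds for $\mathcal D_\eta^{\otimes n}$-learners.

*Proof.* Join two cells if $\Lambda$ pairs a qubit of one with a qubit of the other. This graph has degree at most $\kappa$. Among the cells with $w_j=\mathbf 1$ there is therefore an independent set $J$ of size at least $|w|_*/(\kappa+1)$.

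For $j\in J$, let $\Lambda_j$ consist of the operations on pairs that meet cell $j$. Let $\Gamma_j=\Lambda_j(\Delta_{\mathbf 1}\otimes\,\cdot\,)$, a map on the partners outside that cell. By Lemma S3 and (F3), $\|\Gamma_j\|_\diamond\le\beta$. These maps act on disjoint qubits. The operator $\Lambda(\Delta_w\otimes\tau)$ results from applying $\bigotimes_{j\in J}\Gamma_j$, tensored with a channel, to $\big(\bigotimes_{j\notin J}\Delta_{w_j}\big)\otimes\tau$. The last operator has trace norm at most one, so (F3) gives the bound $\beta^{|J|}$.

For $N$ copies, replace $\rho_{w,0}$ by $\rho_{w,1}$ one copy at a time. Given the earlier outcomes, the layer is fixed, and the memory and any simultaneously queried copies are independent of the replaced copy. Each replacement therefore costs at most the stated bound. For depolarized copies, use multiplicativity of the trace norm in place of the graph argument. ∎

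**Remark S1 (Only $Z$ measurements).** Suppose that a change of basis costs a noisy layer. The reader applies one two-qubit gate to each data qubit, rotating $Q$ to $Z$ and copying the bit to an ancilla, and then measures both qubits. The results disagree with probability $O(\lambda)$, which we treat as an erasure. The extra noise flips both with probability $O(\lambda^2)$.

Ignore the erased positions when computing distances. The count in Lemma S2 then succeeds once $r>h(\lambda/2)+O(\lambda)$. By Theorem 1(b), $h(\lambda_d/2)-h(\lambda/2)=\Theta(\lambda\log(1/\lambda))$ for $d=2,3$. For small $\lambda$, all rates below can therefore be chosen to meet this stronger condition.

## S5. Proofs of the Separations

### A. One-copy separations

*Proof of Theorem 5.* Take $d=3$, $h(\eta/2)<r<h(\lambda_3/2)$ and $w=(\mathbf 1,\dots,\mathbf 1)$. Lemma S2 solves $\mathsf T_w$ from one uploaded copy, and Lemma S4 gives the lower bound. ∎

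From now on, except in the proof of Theorem 4(a), take $d=2$ and $h(\lambda/2)<r<h(\lambda_2/2)$. Theorem 1(a) makes this possible.

*Proof of Theorem 2.* Average $\sigma_s$ over all $s$ with $\sum_js_{j,X}=b_X$ and $\sum_js_{j,Z}=b_Z$. Lemma S2 reads either sum. Guessing their parity is the task $\mathsf T_w$ with $w=(\mathbf 1,\dots,\mathbf 1)$, so Lemma S4 applies. ∎

### B. Task-independent processing

Let $\mathcal A=\{10,01\}^m$. For $a\in\mathcal A$, the task $\mathsf T_a$ involves one bit from each cell. By Lemma S2, a noisy machine that knows $a$ solves it from one copy.

For independent uniform $a,a'\in\mathcal A$, the sum $w=a+a'$ is uniform on $\{00,11\}^m$. Expectations over $w$ below refer to this distribution. The next lemma is a many-choice version of the relation between learning two bits and learning their parity [20].

**Lemma S5.** For every channel $\mathcal N$ and all Hermitian contractions $(O_a)_{a\in\mathcal A}$,
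$$\mathbb E_{a,a'}\operatorname{Re}\operatorname{tr}\big[O_aO_{a'}\mathcal N(\Delta_{a+a'})\big]\ge\Big(\mathbb E_a\operatorname{tr}\big[O_a\mathcal N(\Delta_a)\big]\Big)^2.$$
In particular, $\mathbb E_w\|\mathcal N(\Delta_w)\|_1\ge(\mathbb E_a\|\mathcal N(\Delta_a)\|_1)^2$.

*Proof.* Apply Eq. (S1) with uniform $s$, $\varrho_s=\mathcal N(\sigma_s)$ and $M_s=\mathbb E_a(-1)^{a\cdot s}O_a$. For the second claim, take $O_a$ to be the sign of $\mathcal N(\Delta_a)$. ∎

*Proof of Theorem 3.* The family is $(\mathsf T_a)_{a\in\mathcal A}$. Let $\mathcal N_i$ map the $i$th copy to the learner's whole state after the $i$th raw layer, when all earlier copies are in the state $\Delta_0$. This channel does not depend on $a$. By Lemmas S5 and S4,
$$\big(\mathbb E_a\|\mathcal N_i(\Delta_a)\|_1\big)^2\le\mathbb E_w\beta^{|w|_*/(\kappa+1)}=\left(\frac{1+\beta^{1/(\kappa+1)}}2\right)^m=e^{-\Omega(m/\kappa)}.$$
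Replace the $N$ copies of $\rho_{a,b}$ by $\Delta_0$, from first to last. The $i$th replacement changes the success probability by at most $\|\mathcal N_i(\Delta_a)\|_1$. At the end the output is independent of $b$. For uniform $(a,b)$, the success probability is therefore at most $\frac12+Ne^{-\Omega(m/\kappa)}$. ∎

*Proof of Theorem 4(b).* Let $N$ be the largest number of copies that an optimal $\mathcal N$-learner needs for a task $\mathsf T_a$ with $a\in\mathcal A$. By Lemma S4, noisy machines need at least $N_0=\frac13\beta^{-m/(4\kappa+4)}$ copies for every $\mathsf T_w$ with $|w|_*\ge m/4$.

If $N\ge N_0^{1/5}$ we are done, because noisy machines solve each $\mathsf T_a$ from one copy.

Otherwise, note that $\|\mathcal N(\Delta_a)\|_1\ge1/(3N)$ for every $a$. Lemma S5 gives $\mathbb E_w\|\mathcal N(\Delta_w)\|_1\ge1/(9N^2)$. Hoeffding's inequality gives $\Pr[|w|_*<m/4]\le e^{-m/8}=o(N^{-2})$. Hence some $w$ with $|w|_*\ge m/4$ has $\|\mathcal N(\Delta_w)\|_1=\Omega(N^{-2})$. By repeating the optimal one-copy measurement, an $\mathcal N$-learner solves $\mathsf T_w$ with $O(N^4)=O(N_0^{4/5})$ copies. In both cases the ratio is $\Omega(N_0^{1/5})$. ∎

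### C. Oracle separations

In this subsection, the answers for finitely many small $m$ are hardwired.

*Proof of Theorem 4(a).* Choose rational rates $r_1,r_3$ and a noise rate $\eta_*$ with
$$h(\lambda/2)<r_1<h(\eta_*/2)<r_3<h(\lambda_3/2).$$
For each $m$, the oracle holds two states $\rho_{w,b}$ with $w=(\mathbf 1,\dots,\mathbf 1)$. The first has $(d,r)=(1,r_1)$ and stores a bit $b_m$. The second has $(d,r)=(3,r_3)$ and stores a bit $b'_m$. Choose all these bits independently and uniformly.

By Lemma S2, the language $\mathcal L=\{1^m:b_m=1\}$ lies in $\mathsf{NBQP}_\lambda^O$. Likewise, $\mathcal L'=\{1^m:b'_m=1\}$ lies in $\mathsf{BQP}^{\mathcal D_\eta(O)}$ for every $\eta\le\eta_*$.

Fix a polynomial-time ideal machine, and consider the inputs $1^m$ with $m_0<m\le2m_0$. Set all bits $b_m$ in this range to zero. By Lemma S4, each acceptance probability changes by $o(1)$ as $m_0\to\infty$. This is uniform over $\eta\ge\eta_*$, since further depolarization is postprocessing. Rounding $\eta$ to a sufficiently fine grid of $\operatorname{poly}(m_0)$ points also changes each probability by $o(1)$.

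If the machine decides $\mathcal L$ for some $\eta\ge\eta_*$, these $m_0$ bits are therefore determined by the other bits and a grid point. This has probability at most $\operatorname{poly}(m_0)2^{-m_0}$. Let $m_0\to\infty$ and take a union over the countably many machines. Almost surely, $\mathcal L\notin\mathsf{BQP}^{\mathcal D_\eta(O)}$ for all $\eta\ge\eta_*$ simultaneously.

The same argument, without the grid, shows that almost surely $\mathcal L'\notin\mathsf{NBQP}^O_\lambda$. For such an oracle, one of the two languages separates the classes at every $\eta$. ∎

*Proof of Theorem 4(c).* Suppose that the promise classes agree for every oracle. Choose independent uniform pairs $(a_m,b_m)$, with $a_m\in\{10,01\}^m$, and let the oracle hold the states $\rho_{a_m,b_m}$. The promise problem $a_m\mapsto b_m$ lies in $\mathsf{NBQP}^O_\lambda$, and hence in $\mathsf{BQP}^{\mathcal N(O)}$.

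By countability, one ideal machine solves it for a set of oracles of positive measure. By Lévy's zero–one law, we can fix finitely many pairs so that this set has conditional probability at least $0.99$.

For larger $m$, an ideal computer can simulate all oracle states other than the $m$th, because the states and $\mathcal N$ are efficient. We obtain a uniform algorithm that receives $a$ and $N=\operatorname{poly}(m)$ copies of $\mathcal N(\rho_{a,b})$. It finds $b$ with probability at least $0.66$ for uniform $(a,b)$.

Insert a single given copy at a uniformly random position. Simulate the earlier copies with $b=0$ and the later ones with $b=1$, and output $(-1)^{\text{guess}}$. Let $O_a$ be the Hermitian contraction that gives the mean of this efficient test. Telescoping yields
$$\mathbb E_a\operatorname{tr}[O_a\mathcal N(\Delta_a)]\ge0.32/N.$$

Given $w$, choose $a$ uniformly and put $a'=a+w$. Dilate the tests for $a$ and $a'$ to reflections on separate ancillas, and run a Hadamard test on their product. This efficient test has mean operator
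$$W_w=\tfrac12\,\mathbb E_a\big(O_aO_{a+w}+O_{a+w}O_a\big).$$
By Lemma S5 and Hoeffding's inequality, for each large $m$ there is $w_m$ with $|w_m|_*\ge m/4$ and $\operatorname{tr}[W_{w_m}\mathcal N(\Delta_{w_m})]\ge0.1/N^2$.

Now let $O'$ hold the states $\rho_{w_m,b'_m}$ for fresh uniform bits $b'_m$. Given $w_m$, an ideal machine compares the mean of this test on oracle copies with its mean on self-prepared copies of $\mathcal N(\Delta_0)$. This reveals $b'_m$ after $O(N^4)$ repetitions. So the problem $w_m\mapsto b'_m$ lies in $\mathsf{BQP}^{\mathcal N(O')}$. By Lemma S4 and the counting argument of part (a), it almost surely lies outside $\mathsf{NBQP}^{O'}_\lambda$, a contradiction. ∎
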